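\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\step}[1]{\par\smallskip\noindent{\bfseries\boldmath #1}\hspace{0.6em}}
\newcommand{\Nt}{N_t}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\gl}{g^{\mathrm{lift}}}
\DeclareMathOperator{\dist}{dist}

\title{Error Estimates for Finite Element and Extreme Learning Surrogates
via Products of Affine Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Burman, Larson, Larsson and
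Vallin for surrogates that combine finite elements with extreme learning
machines (ELMs), and of the resulting reconstruction bounds in quantitative
photoacoustic tomography. A Neumann series writes the exact solution as a
superposition of products of affine functions of the parameter, and the Fourier
series of a triangle wave shows that a product with $n$ factors has Barron norm
$O(n^2)$. These two facts replace the parametric Sobolev regularity theory and
the Sobolev-to-Barron embedding in the original proof. They also bound the
Barron norm of the solution with a constant that does not depend on the number
of parameters.
\end{abstract}

\section{Introduction}

\paragraph{The Parametrized Problem.}
Let $\Omega_x\subset\IR^d$, $d\in\{2,3\}$, and $\Omega_t=[0,1]^{\Nt}$. We study
\begin{equation}\label{eq:pde}
-\Delta u(x,t)+\mu(x,t)\,u(x,t)=f(x,t)\quad\text{in }\Omega_x,
\qquad u(\cdot,t)=0\quad\text{on }\partial\Omega_x
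\end{equation}
with $\mu$ and $f$ affine in $t\in\Omega_t$. Burman, Larson, Larsson and Vallin
\cite{BLLV} compute finite element solutions at finitely many parameter values
and interpolate them by an ELM with $M$ random ReLU features. Assuming
approximation and stability properties of the features, they bound the error by
terms of order $h_x^s$ and $M^{-1/2}$ \cite[Theorem~3.5]{BLLV}. From this they
deduce the same rates for recovering $\mu$ in quantitative photoacoustic
tomography (QPAT) \cite[Theorem~4.1]{BLLV}. We prove both theorems.

The hypothesis on the features is phrased in terms of the Barron norm
\cite{Bar93,EMW22}, so the real task is to control that norm in the variable
$t$. In \cite{BLLV} this is done by estimating parameter derivatives of the
Galerkin solution up to an order above $\Nt/2+2$, passing to its coefficients
with a mass matrix estimate, and then applying Stein's extension theorem, a
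Sobolev embedding and a Fourier criterion for the Barron space. Barron
regularity of finite element coefficients was also studied in \cite{HKL24}. The
result closest to our regularity theorem is due to Cao, Guo, Huang and Liu
\cite{CGHL26}. They obtain spectral Barron bounds of every order, uniform in the
number of parameters, for more general elliptic operators. Their proof combines
holomorphic extension, Cauchy estimates and Fourier moment estimates, and it
needs the maximum norms of the coefficient functions to be summable.

\paragraph{Motivation for the Product Expansion.}
If $\mu$ is treated as a perturbation of the constant $\mu_{\max}$, the
parameter enters the Neumann series only through products of affine functions.
On a bounded interval, the identity function is a sum of complex exponentials
whose coefficients have absolute sum at most one. Multiplying exponentials adds
their phases, so a product of affine functions is a sum of cosines of affine
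functions, again with coefficients of absolute sum at most one. Such a sum is
already a shallow network, whatever the value of $\Nt$.

The ingredients are classical. The triangle wave series underlies a standard
proof of Bernstein's inequality \cite[Chapter~11]{Boas}. The passage from
cosines to ReLU units by Taylor's formula is as in \cite{KB18}. Barron norms in
the \emph{spatial} variable have been tracked along iterations and perturbation
arguments in \cite{CLL21,CLT25}, and the series we use is a discrete form of the
Feynman--Kac formula.

\paragraph{Contributions.}
\begin{itemize}
\item The regularity analysis is reduced to one elementary lemma and one
geometric series. The ELM estimate uses no bounds on parameter derivatives, no
extension or embedding theorem, and no multivariate Fourier transform.
\item Only the exact solution is estimated, so the mesh need not be
quasi-uniform.
\item The regularity constant depends only on $\Omega_x$ and on the upper and
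lower bounds for $\mu$. The constants in the original proof depend on $\Nt$.
\item The reconstruction theorem holds without assuming that the surrogate error
is small.
\end{itemize}
We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of the mesh sizes and
of the numbers of features and interpolation points.

\paragraph{Outline.}
Section~\ref{sec:problem} contains the Barron estimate, which is the new part of
the argument. Section~\ref{sec:surrogate} derives the surrogate error estimates,
Section~\ref{sec:qpat} treats the inverse problem, and
Section~\ref{sec:conclusions} concludes.

\section{\boldmath The Problem on $\Omega_x\times\Omega_t$}
\label{sec:problem}

We denote the inner product and norm of $L^2(\Omega_x)$ by
$(\cdot,\cdot)_{\Omega_x}$ and $\|\cdot\|_{\Omega_x}$, give $H_0^1(\Omega_x)$
the norm $\|\nabla\cdot\|_{\Omega_x}$, and put
\[
W'=L^2(\Omega_t;H^{-1}(\Omega_x)),\qquad
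X_r=L^r(\Omega_t;L^2(\Omega_x)),\quad r\in\{2,\infty\}
\]
The following hypotheses, from \cite[Assumption~2.1]{BLLV}, are in force
throughout.

\begin{ass}[Domain and Data]\label{ass:data}
The domain $\Omega_x$ is bounded, and is a convex polygon or polyhedron or has a
$C^{1,1}$ boundary. With the convention $t_0=1$,
\[
\mu(x,t)=\sum_{i=0}^{\Nt}t_i\,\mu_i(x),\qquad
f(\cdot,t)=\sum_{i=0}^{\Nt}t_i\,f_i
\]
where $\mu_i\in L^\infty(\Omega_x)$, $f_i\in H^{-1}(\Omega_x)$, and
$0<\mu_{\min}\le\mu\le\mu_{\max}$ almost everywhere.
\end{ass}

Since $\mu$ is continuous in $t$, we may change the $\mu_i$ on a null set so
that the bounds hold everywhere. By the Lax--Milgram lemma,
$A(t)=-\Delta+\mu(\cdot,t)$ is an isomorphism from $H_0^1(\Omega_x)$ to
$H^{-1}(\Omega_x)$. It is affine in $t$, so the solution
$u(\cdot,t)=A(t)^{-1}f(\cdot,t)$ is a smooth function of $t$. We measure the
data by
\begin{equation}\label{eq:F}
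F=\|f\|_{W'}+\sum_{i=1}^{\Nt}\|\partial_{t_i}f\|_{W'}
\end{equation}
From $f_i=\partial_{t_i}f$ for $i\ge1$ and
$f_0=\int_{\Omega_t}f\,dt-\frac12\sum_{i\ge1}f_i$ we get
$\sum_{i\ge0}\|f_i\|_{H^{-1}(\Omega_x)}\le2F$.

\paragraph{The Barron Norm.}
Let $\sigma(\tau)=\max(\tau,0)$. For $v:\Omega_t\to\IR$, the norm $\|v\|_\mcB$
is the infimum of the cost $\int|w|\,(\|b\|_1+|c|)\,d\rho$ over all
representations
\begin{equation}\label{eq:barron}
v(t)=\int w\,\sigma(b\cdot t+c)\,d\rho(w,b,c),\qquad t\in\Omega_t
\end{equation}
with a probability measure $\rho$. The Barron space $\mcB$ consists of the
functions of finite norm. Replacing $\|b\|_1$ by the Euclidean norm gives the
same space and a smaller norm, so our bounds cover both conventions.

One may equally let $w,b,c$ be measurable functions on any $\sigma$-finite
measure space: absorb a positive density into $w$ to obtain a probability
measure, and push it forward. By Fubini's theorem, a sum or integral of
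measurably parametrized representations with finite total cost is therefore a
representation with that cost. We call this \emph{superposition}. All
representations below are explicit and measurable in their parameters.

\begin{lem}[Products of Affine Functions]\label{lem:product}
For $0<\delta<1$ there is a constant $C_\delta$, depending on $\delta$ alone,
such that
\begin{equation}
\|\ell_1\ell_2\cdots\ell_n\|_\mcB\le C_\delta\,n^2
\end{equation}
whenever $n\ge1$ and $\ell_1,\dots,\ell_n$ are real affine functions with
$|\ell_j|\le1-\delta$ on $\Omega_t$. In particular, $\mcB$ contains all
polynomials.
\end{lem}

\begin{proof}
\textbf{1. One Cosine.}\hspace{0.6em}%
Let $\ell(t)=b\cdot t+c$ satisfy $|\ell|\le R$ on $\Omega_t$. Then
$|c|=|\ell(0)|\le R$ and $\|b\|_1=\max\ell-\min\ell\le2R$. Taylor's formula
gives
\[
\cos\ell=\sigma(1)-\int_0^R\bigl(\sigma(\ell-\tau)+\sigma(-\ell-\tau)\bigr)
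\cos\tau\,d\tau
\]
This representation costs at most $1+2\int_0^R(3R+\tau)\,d\tau=1+7R^2$.

\step{2. One Factor.}
The $4$-periodic triangle wave with $T(\tau)=1-|\tau|$ on $[-2,2]$ has the
Fourier series
\[
T(\tau)=\sum_{\xi}\xi^{-2}e^{\ii\xi\tau},\qquad
\xi\in\pi\bigl(\mathbb{Z}+\tfrac12\bigr)
\]
Note that $\sum_\xi\xi^{-2}=T(0)=1$, and that $T(\tau-1)=\tau$ for
$|\tau|\le1$. Convolve $T$ with a smooth even probability density $\chi$
supported in $[-\delta,\delta]$. This operation preserves affine functions, so
\begin{equation}\label{eq:identity}
\tau=\sum_\xi\gamma_\xi\,e^{\ii\xi(\tau-1)}\quad\text{for }|\tau|\le1-\delta,
\qquad\gamma_\xi=\xi^{-2}\widehat\chi(\xi)
\end{equation}
Here $\widehat\chi(\xi)=\int\chi(\tau)\cos(\xi\tau)\,d\tau$ is real, bounded by
one in modulus, and rapidly decreasing. Hence $\sum_\xi|\gamma_\xi|\le1$ and
$B_\delta:=\sum_\xi\xi^2|\gamma_\xi|<\infty$.

\step{3. The Product.}
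Put $\tau=\ell_j$ in \eqref{eq:identity}, multiply over $j$, and take real
parts:
\[
\ell_1\cdots\ell_n=\sum_{\xi_1,\dots,\xi_n}\gamma_{\xi_1}\cdots\gamma_{\xi_n}
\cos\Bigl(\sum_{j=1}^n\xi_j(\ell_j-1)\Bigr)
\]
Step 1 applies to each cosine with $R=2\sum_j|\xi_j|$, and
$R^2\le4n\sum_j\xi_j^2$. By superposition, the product has a representation of
cost at most
\[
\sum_{\xi_1,\dots,\xi_n}|\gamma_{\xi_1}\cdots\gamma_{\xi_n}|
\Bigl(1+28n\sum_{j=1}^n\xi_j^2\Bigr)\le1+28B_\delta n^2\qedhere
\]
\end{proof}

\begin{thm}[Barron Regularity in the Parameter]\label{thm:barron}
There are a function $U\ge0$ on $\Omega_x$ and a constant
$C_0=C_0(\Omega_x,\mu_{\min},\mu_{\max})$ such that $\|U\|_{\Omega_x}\le C_0F$
and
\begin{equation}\label{eq:regularity}
\|u(x,\cdot)\|_\mcB\le U(x),\qquad
\|(u,\phi)_{\Omega_x}\|_\mcB\le(U,|\phi|)_{\Omega_x}
\end{equation}
for almost every $x\in\Omega_x$ and every $\phi\in L^2(\Omega_x)$.
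\end{thm}

\begin{proof}
\textbf{1. Neumann Series.}\hspace{0.6em}%
With Dirichlet boundary conditions, set
\[
\lambda=\mu_{\max},\qquad a=1-\mu/\lambda,\qquad
P=\lambda(\lambda-\Delta)^{-1},\qquad z_i=(\lambda-\Delta)^{-1}f_i
\]
Let $\lambda_1>0$ be the first Dirichlet eigenvalue of $-\Delta$. On
$L^2(\Omega_x)$ the operator $P$ has norm $\theta=\lambda/(\lambda+\lambda_1)<1$,
and the energy estimate gives
$\|z_i\|_{\Omega_x}\le\lambda_1^{-1/2}\|f_i\|_{H^{-1}(\Omega_x)}$. The integral
kernel $G$ of $P$ is $\lambda$ times the Green function of $\lambda-\Delta$, so
$G\ge0$ by the maximum principle.

Equation \eqref{eq:pde} says that $u=\sum_it_iz_i+P(au)$. Since $0\le a\le1$,
iteration converges in $L^2(\Omega_x)$ for every $t$ and gives
\begin{equation}\label{eq:series}
u(x_0,t)=\sum_{n=0}^\infty\sum_{i=0}^{\Nt}\int_{\Omega_x^n}
\Bigl[t_i\prod_{j=1}^na(x_j,t)\Bigr]\,z_i(x_n)
\prod_{j=1}^nG(x_{j-1},x_j)\,dx_1\cdots dx_n
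\end{equation}
where the terms with $n=0$ are $t_iz_i(x_0)$.

\step{2. Summing the Costs.}
Only the bracket depends on $t$. It is twice the product of the $n+1$ affine
functions $t_i/2,\,a(x_1,t),\dots,a(x_n,t)$, which are bounded in modulus by
$1-\delta$ for $\delta=\mu_{\min}/(2\mu_{\max})$. Represent it as in
Lemma~\ref{lem:product}. Because $G\ge0$, the total cost of \eqref{eq:series} is
at most $U(x_0)$, where
\[
U=2C_\delta\sum_{n=0}^\infty\sum_{i=0}^{\Nt}(n+1)^2P^n|z_i|,\qquad
\|U\|_{\Omega_x}\le4C_\delta\lambda_1^{-1/2}F\sum_{n=0}^\infty(n+1)^2\theta^n
\]
Wherever $U(x_0)<\infty$, the series \eqref{eq:series} converges absolutely and
uniformly in $t$, and we take it as the representative of $u$. Superposition
gives the first bound in \eqref{eq:regularity}. One more integration, against
$\phi(x_0)\,dx_0$, gives the second.
\end{proof}

\section{Interpolation-Based Surrogates}
\label{sec:surrogate}

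\subsection{Spatial Discretization}

Let $V_{h_x}\subset H_0^1(\Omega_x)$ be a finite element space of degree $p$ on
a shape-regular mesh of $\Omega_x$ of size $h_x$, with basis
$\varphi_1,\dots,\varphi_K$. Let $A_h(t):V_{h_x}\to V_{h_x}'$ be the Galerkin
restriction of $A(t)$. The Galerkin solution
\[
u_{h_x}(\cdot,t)=A_h(t)^{-1}f(\cdot,t)=\sum_{k=1}^Ku_k(t)\,\varphi_k
\]
is smooth in $t$, for the same reason as $u$. Like \cite{BLLV}, we take as known
the textbook consequence of C\'ea's lemma and the Aubin--Nitsche argument
\cite[Chapter~5]{BS08}: if $u(\cdot,t)\in H^{m_x}(\Omega_x)$ and
$s=\min(p+1,m_x)$, then
$\|(u-u_{h_x})(\cdot,t)\|_{\Omega_x}\lesssim h_x^s\|u(\cdot,t)\|_{H^s(\Omega_x)}$.
The constant depends on the potential only through its bounds. One can always
take $m_x=1$, and $m_x=2$ if $f(\cdot,t)\in L^2(\Omega_x)$. Thus
\begin{equation}\label{eq:fem}
\|u-u_{h_x}\|_{X_r}\lesssim h_x^s\|u\|_{L^r(\Omega_t;H^s(\Omega_x))},
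\qquad r\in\{2,\infty\}
\end{equation}

\subsection{Interpolation in the Parameter}

Fix points $t_1^*,\dots,t_J^*\in\Omega_t$. The surrogate is
$u_h=\sum_k(Iu_k)\,\varphi_k$, where $I$ is one of two interpolation operators
at these points.

\paragraph{Low-Dimensional Parameter Spaces.}
Here $I=\pi_{h_t}$ is Lagrange interpolation of degree $q$ on a shape-regular
mesh of $\Omega_t$ of size $h_t$.

\paragraph{High-Dimensional Parameter Spaces.}
Draw features $\psi_m(t)=\sigma(b_m\cdot t+c_m)$, $m=1,\dots,M$, at random, and
set $\Psi_{jm}=\psi_m(t_j^*)$. When $\Psi$ has full row rank, the ELM
interpolant is $Iv=\sum_mw_m\psi_m$, where
$w=\Psi^\top(\Psi\Psi^\top)^{-1}(v(t_j^*))_{j=1}^J$ is the shortest vector that
meets the interpolation conditions.

\medskip
In both cases $Iv$ depends linearly on the values $v(t_j^*)$. Consequently
\begin{equation}\label{eq:commute}
u_h(x,\cdot)=I\bigl[u_{h_x}(x,\cdot)\bigr],\qquad
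(u_h,\phi)_{\Omega_x}=I\bigl[(u_{h_x},\phi)_{\Omega_x}\bigr]
\end{equation}

\subsection{Error Estimates for the Surrogates}

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega_t)$. For continuous
$e:\Omega_t\to L^2(\Omega_x)$, exchanging two suprema gives
\begin{equation}\label{eq:dual}
\|e\|_{X_\infty}=\sup_{\|\phi\|_{\Omega_x}=1}\|(e,\phi)_{\Omega_x}\|_\infty
\end{equation}

\paragraph{Low-Dimensional Case.}
This case is classical, and we split the error as in \cite[Theorem~3.2]{BLLV}.
We include it because the reconstruction theorem covers both surrogates.

\begin{thm}[Error Estimates: Lagrange Interpolation]\label{thm:low}
For $I=\pi_{h_t}$,
\begin{align}
\|u-u_h\|_{X_2}&\lesssim h_x^s\|u\|_{L^2(\Omega_t;H^s(\Omega_x))}+h_t^{q+1}F
\label{eq:low2}\\
\|u-u_h\|_{X_\infty}&\lesssim h_x^s\|u\|_{L^\infty(\Omega_t;H^s(\Omega_x))}
+h_t^{q+1}|u|_{W^{q+1,\infty}(\Omega_t;L^2(\Omega_x))}
\label{eq:lowinf}
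\end{align}
\end{thm}

\begin{proof}
The standard bounds $\|Iv\|_\infty\lesssim\|v\|_\infty$ and
$\|v-Iv\|_\infty\lesssim h_t^{q+1}|v|_{W^{q+1,\infty}}$
\cite[Section~4.4]{BS08} extend to $L^2(\Omega_x)$-valued functions by
\eqref{eq:dual}. Applied to $u-u_h=(u-Iu)+I(u-u_{h_x})$, together with
\eqref{eq:fem}, they give \eqref{eq:lowinf}. Next, $\|A_h^{-1}\|\le1$ and
$\partial_{t_i}A_h^{-1}=-A_h^{-1}\mu_iA_h^{-1}$, so by the product rule all
derivatives of $u_{h_x}=A_h^{-1}f$ of order $q+1$ are $\lesssim F$ in
$X_\infty$. Hence $\|u_{h_x}-u_h\|_{X_2}\le\|u_{h_x}-u_h\|_{X_\infty}\lesssim
h_t^{q+1}F$, and \eqref{eq:fem} gives \eqref{eq:low2}.
\end{proof}

\paragraph{High-Dimensional Case.}
Let $\dist_r(v)$ be the distance in $L^r(\Omega_t)$ from $v$ to the span of the
features. For fixed $0<\eta<1$, put
\[
\varepsilon_2=C_{\mathrm{rf}}\sqrt{\frac{\log(2/\eta)}{M}},\qquad
\varepsilon_\infty=\sqrt{\Nt+1}\;\varepsilon_2
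\]
The hypothesis on the ELM is \cite[Assumption~3.1]{BLLV}. Its scope is discussed
in Remark~\ref{rem:scope}.

\begin{ass}[Approximation and Stability of the ELM]\label{ass:elm}
We have $M\ge\kappa J$ with $\kappa>1$ fixed. With probability at least
$1-\eta$, the matrix $\Psi$ has full row rank and, for $v\in\mcB$ and
$r\in\{2,\infty\}$,
\[
\mathrm{(i)}\quad\dist_r(v)\le\varepsilon_r\|v\|_\mcB,\qquad\qquad
\mathrm{(ii)}\quad\|v-Iv\|_r\le\Cs\dist_r(v)
\]
The constants $C_{\mathrm{rf}}$ and $\Cs$ do not depend on $J$ and $M$.
\end{ass}

\begin{thm}[Error Estimates: ELM Interpolation]\label{thm:high}
Under Assumption~\ref{ass:elm}, with probability at least $1-\eta$,
\begin{align}
\|u-u_h\|_{X_2}&\lesssim h_x^s\|u\|_{L^2(\Omega_t;H^s(\Omega_x))}
+\frac{1}{\sqrt M}\,F\label{eq:high2}\\
\|u-u_h\|_{X_\infty}&\lesssim h_x^s\|u\|_{L^\infty(\Omega_t;H^s(\Omega_x))}
+\frac{\sqrt{\Nt+1}}{\sqrt M}\,F\label{eq:highinf}
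\end{align}
The hidden constants depend on $\Nt$ and $\eta$ only through $\Cs$ and
$C_{\mathrm{rf}}\sqrt{\log(2/\eta)}$. Since $M\ge\kappa J$, the bounds also hold
with $J$ in place of $M$.
\end{thm}

\begin{proof}
We work on the event in Assumption~\ref{ass:elm}. Inequality (ii) holds for
polynomials, and both of its sides are continuous under uniform convergence. It
therefore holds for every $v_h\in\operatorname{span}\{u_1,\dots,u_K\}$, these
functions being continuous. For $v\in\mcB$, (i) gives
$\dist_r(v_h)\le\|v-v_h\|_r+\varepsilon_r\|v\|_\mcB$, and so
\begin{equation}\label{eq:cea}
\|v-Iv_h\|_r\le(1+\Cs)\|v-v_h\|_r+\Cs\,\varepsilon_r\|v\|_\mcB
\end{equation}

\step{$L^2$-Estimate.}
Choose $r=2$, $v=u(x,\cdot)$ and $v_h=u_{h_x}(x,\cdot)$ in \eqref{eq:cea}, and
take the $L^2(\Omega_x)$-norm.

\step{Max Norm Estimate.}
Choose $r=\infty$, $v=(u,\phi)_{\Omega_x}$ and $v_h=(u_{h_x},\phi)_{\Omega_x}$,
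and take the supremum over $\|\phi\|_{\Omega_x}=1$, using \eqref{eq:dual}.

\smallskip
By \eqref{eq:commute} and Theorem~\ref{thm:barron}, the result in both cases is
\begin{equation}\label{eq:explicit}
\|u-u_h\|_{X_r}\le(1+\Cs)\|u-u_{h_x}\|_{X_r}+C_0\Cs\,\varepsilon_rF
\end{equation}
Inserting \eqref{eq:fem} finishes the proof.
\end{proof}

The next two remarks concern how the hypothesis is read. They are not used in
any proof.

\begin{rem}[Scope of Assumption~\ref{ass:elm}]\label{rem:scope}
The assumption has to be understood as a condition on the functions being
approximated, because (ii) cannot hold on all of $\mcB$ with a single constant.
Indeed, it would give $\|Iv\|_2\le(1+\Cs)\|v\|_2$. A polynomial with
$v(t_1^*)=1$ can have arbitrarily small $L^2$-norm, whereas $Iv$ lies in a fixed
finite-dimensional space and equals one at $t_1^*$. Our proof takes no advantage
of this. The derivation of \eqref{eq:explicit} uses (ii) only for linear
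combinations of $u_1,\dots,u_K$, and (i) only for the functions $u(x,\cdot)$ and
$(u,\phi)_{\Omega_x}$. The theorem is valid whenever these instances hold.
\end{rem}

\begin{rem}[A Coefficientwise Hypothesis]\label{rem:coefficients}
The proof in \cite{BLLV} invokes (i) and (ii) for the $K$ functions $u_k$, on a
quasi-uniform mesh, where
$\|\sum_kc_k\varphi_k\|_{\Omega_x}\simeq h_x^{d/2}\|c\|_{\ell^2}$. If only these
instances are granted, Lemma~\ref{lem:product} still yields
\eqref{eq:high2}--\eqref{eq:highinf}, now with constants depending on $\Nt$, as
they do there.

To see this, let $P_h$ be the Galerkin version of $P$. It has norm at most
$\theta$ on $L^2(\Omega_x)$, and $u_{h_x}=\lambda^{-1}\sum_n(P_ha)^nP_hf$. The
$n$th term is a $V_{h_x}$-valued polynomial of degree at most $n+1$ in the
variables $y_i=(1-\delta)(2t_i-1)$, $i\ge1$. Writing
$a=\bar a+\sum_ia_i(2t_i-1)$, we have
$|\bar a|+\sum_i|a_i|=\max_{\Omega_t}|a|\le1-\delta$, so $|a|\le1$ on the
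complex polydisc $|y_i|\le1$. On that polydisc the $n$th term has
$L^2(\Omega_x)$-norm $\lesssim\theta^nF$. By Cauchy's estimate, used as in
\cite{CDS11}, so does each of its at most $(n+2)^{\Nt}$ coefficients. Its
monomials have Barron norm $\lesssim(n+1)^2$ by Lemma~\ref{lem:product}. Hence
(i), (ii) and the triangle inequality in $\ell^2$ give
\[
\|u_{h_x}-u_h\|_{X_r}
\lesssim\varepsilon_r\,h_x^{d/2}\Bigl(\sum_{k=1}^K\|u_k\|_\mcB^2\Bigr)^{1/2}
\lesssim\varepsilon_rF\sum_{n=0}^\infty(n+2)^{\Nt+2}\theta^n
\]
and it remains to add \eqref{eq:fem}.
\end{rem}

\section{Reconstruction in QPAT}
\label{sec:qpat}

\subsection{Model and Measurements}

Let $\mu_1,\dots,\mu_{\Nt}$ be linearly independent, and let
$\gl\in H^1(\Omega_x)$ have the prescribed boundary values $g$. The physical
state solves $-\Delta u^{\mathrm{phys}}+\mu u^{\mathrm{phys}}=0$ with trace $g$.
It equals $u+\gl$, where $u$ solves \eqref{eq:pde} with the affine source
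$f=f_g:=\Delta\gl-\mu\gl$. In this section $F$ is the quantity \eqref{eq:F} for
$f_g$.

Measurements are described by a bounded linear projection $Q$ of finite rank on
$L^2(\Omega_x)$. The exact and the computed data are
\[
D(t)=Q\bigl[\mu(\cdot,t)(u(\cdot,t)+\gl)\bigr],\qquad
D_h(t)=Q\bigl[\mu(\cdot,t)(u_h(\cdot,t)+\gl)\bigr]
\]
Given the true parameter $t^\dagger$, let $\hat t$ minimize
$\|D_h(t)-D(t^\dagger)\|_{\Omega_x}$ over $\Omega_t$, and write
$\mu^\dagger=\mu(\cdot,t^\dagger)$ and $\widehat\mu=\mu(\cdot,\hat t)$.

\subsection{Error Analysis of the Reconstruction}

As in \cite{BLLV}, we assume Lipschitz stability on a neighborhood
$U^\dagger\subset\Omega_t$ of $t^\dagger$:
\begin{equation}\label{eq:stability}
\|\mu(\cdot,t)-\mu(\cdot,t')\|_{L^\infty(\Omega_x)}
\le C_{\mathrm{inv}}\|D(t)-D(t')\|_{\Omega_x},\qquad t,t'\in U^\dagger
\end{equation}

\begin{thm}[Potential and Parameter Errors]\label{thm:reconstruction}
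Suppose that \eqref{eq:stability} holds and that $\hat t\in U^\dagger$. Then
\begin{equation}
\|\widehat\mu-\mu^\dagger\|_{L^\infty(\Omega_x)}+\|\hat t-t^\dagger\|_{\IR^{\Nt}}
\lesssim\|\mu^\dagger\|_{L^\infty(\Omega_x)}
\Bigl(h_x^s\|u\|_{L^\infty(\Omega_t;H^s(\Omega_x))}+E\Bigr)
\end{equation}
in each of the following cases.
\step{Low-Dimensional Case.} $I=\pi_{h_t}$ and
$E=h_t^{q+1}|u|_{W^{q+1,\infty}(\Omega_t;L^2(\Omega_x))}$.
\step{High-Dimensional Case.} $I$ is the ELM interpolant, the event in
Assumption~\ref{ass:elm} occurs, and $E=F\sqrt{(\Nt+1)/M}$.
\end{thm}

\begin{proof}
\textbf{Potential.}\hspace{0.6em}%
For every $t$ we have
$\|D(t)-D_h(t)\|_{\Omega_x}\le\|Q\|\,\mu_{\max}\|u-u_h\|_{X_\infty}$. The
triangle inequality and the minimality of $\hat t$ give
\begin{align*}
\|D(\hat t)-D(t^\dagger)\|_{\Omega_x}
&\le\|D(\hat t)-D_h(\hat t)\|_{\Omega_x}+\|D_h(t^\dagger)-D(t^\dagger)\|_{\Omega_x}\\
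&\le2\|Q\|\,\mu_{\max}\|u-u_h\|_{X_\infty}
\end{align*}
Since $\|\mu^\dagger\|_{L^\infty(\Omega_x)}\ge\mu_{\min}$, it follows from
\eqref{eq:stability} that
\[
\|\widehat\mu-\mu^\dagger\|_{L^\infty(\Omega_x)}
\le2C_{\mathrm{inv}}\|Q\|\,\frac{\mu_{\max}}{\mu_{\min}}\,
\|\mu^\dagger\|_{L^\infty(\Omega_x)}\|u-u_h\|_{X_\infty}
\]
Now apply \eqref{eq:lowinf} or \eqref{eq:highinf}.

\step{Parameter.}
By linear independence,
$y\mapsto\|\sum_{i\ge1}y_i\mu_i\|_{L^\infty(\Omega_x)}$ is a norm on
$\IR^{\Nt}$, hence equivalent to the Euclidean norm. Its value at
$\hat t-t^\dagger$ is $\|\widehat\mu-\mu^\dagger\|_{L^\infty(\Omega_x)}$.
\end{proof}

\begin{rem}[Comparison and Constants]
This last deduction follows \cite{BLLV}, except that bounding $\widehat\mu$ by
$\mu_{\max}$ removes an absorption step and the smallness hypothesis that it
required. Unlike $C_0$, the quantities $F$ and $C_{\mathrm{inv}}$ and the norm
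equivalence constant may grow with $\Nt$.
\end{rem}

\section{Conclusions}
\label{sec:conclusions}

The ELM error estimates and the reconstruction theorem of \cite{BLLV} follow
from an explicit shallow network representation of the exact solution. As in
that paper, they are conditional on properties of the random features and, for
the inverse problem, on local stability.

\paragraph{Main points:}
\begin{itemize}
\item The $n$th term of the Neumann series costs $O(n^2\theta^n)$ in the Barron
norm, with $\theta<1$. Summing over $n$ is the whole regularity argument.
\item Theorem~\ref{thm:barron} needs no hypothesis on the features and no decay
of the $\mu_i$. For example, $C_0$ is the same for every $\Nt$ when $\mu_0=1$
and $\mu_1,\dots,\mu_{\Nt}$ are indicator functions of disjoint pixels.
\item Quasi-optimality carries the estimate from the exact solution to the
Galerkin solution through the single inequality \eqref{eq:cea}.
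\end{itemize}

\end{document}
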